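# Deterministic Collusion-Proof Auctions for Value Maximizing Buyers: A Characterization of Uniform Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which auctions withstand collusion when buyers maximize value subject to a return-on-investment (RoI) constraint. A bidding ring may misreport, bid under additional names, and redistribute both the goods and the bill. For quasilinear buyers, resisting side payments is known to leave little beyond posted prices. For value maximizers, we show that it singles out the uniform price auction.

Consider $K$ identical units, positive diminishing marginal values, and no ties. In the uniform price auction run on the average-value bids of Golrezaei and Sahoo (2024), no ring can obtain more value without hurting a member. Conversely, every deterministic, RoI-feasible mechanism that sells all the units and withstands rings of at most two bidders has exactly the allocation of this auction. We assume no anonymity, continuity or efficiency.

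We then consider $d$ divisible goods and strictly increasing concave valuations. The domain contains budget-only buyers as well as RoI-constrained buyers with strictly diminishing returns. Here a nontrivial deterministic mechanism that withstands rings of at most three bidders must allocate as a uniform price auction whose prices depend on the bids only through total spending. We identify exactly which price schedules can occur, and each withstands rings of every size. Consequently, with fixed supplies, the best liquid welfare approximation of such a mechanism is exactly $d+1$.

## 1 Introduction

Uniform price auctions sell government debt, emissions permits and electricity. Their advocates have long argued that the format makes bidding straightforward and manipulation difficult (Friedman, 1960; Chari and Weber, 1992). Quasilinear theory supports neither claim. Bidders reduce their demand (Ausubel et al., 2014), and they can sustain very low prices in equilibrium (Wilson, 1979; Back and Zender, 1993).

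Golrezaei and Sahoo (2024) revisit the first claim for *value maximizers*, who want as much value as possible provided that each auction meets a target RoI. They show that such a bidder should bid its *average* value for each quantity that it requests. This explains how one bidder should act once the format is chosen. It leaves open whether the format resists groups, whether other formats do equally well, and what should replace it when there are budgets or non-identical goods.

**Bidding Rings.** Bonds and permits can be resold, and bids can be placed through intermediaries. We therefore let a ring file any collection of reports, pool what it wins, and divide the goods and the bill as it likes. The ring succeeds if all members meet their financial constraints, one gains value, and none is hurt. A member is hurt if it loses value or pays more for the same value. A mechanism is *collusion-proof* if no ring succeeds.

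### 1.1 Our Contributions

Throughout, mechanisms are deterministic, accept any finite set of bidders, and charge nonnegative payments that respect the reported constraints.

**Identical Units.** Section 3 uses the valuation model of Golrezaei and Sahoo, with positive marginal values and no ties among average values.

**Theorem 1.1 (Informal: Uniqueness of the Uniform Price Auction).** *The uniform price auction on average values is collusion-proof. Any mechanism that always sells all $K$ units, and allocates differently at even one profile, can be manipulated by a ring of one or two bidders.*

The definition of collusion-proofness mentions neither unit prices nor averages. Both are forced by it. The theorem also bounds each winner's payment in terms of the bids at the margin.

**Budgets and Non-Identical Goods.** Section 4 treats $d$ divisible goods and concave valuations. Bidders have an RoI constraint, a budget, or both, and the mechanism must accept all three kinds. The precise domain is in Section 2.1.

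**Theorem 1.2 (Informal: All Collusion-Proof Allocation Rules).** *Apart from the rule that sells nothing, the collusion-proof allocation rules are exactly the following. The seller announces a price vector $p(E)$ for each level $E$ of total spending, with every $p_j(E)$ and every $E/p_j(E)$ nondecreasing. Each bidder receives a best affordable bundle at the level $E$ that the bidders' spending reproduces. Rings of at most three bidders suffice to exclude every other rule.*

For one good, these are the uniform price auctions with an upward-sloping supply curve. They include fixed supplies, reserve prices and price ceilings. The ring sizes in the two theorems cannot be reduced.

**The Price of Collusion-Proofness.** Section 5 determines the welfare cost of collusion-proofness in the same divisible model.

**Theorem 1.3 (Informal: Optimal Welfare).** *With a fixed supply of each good, the best liquid welfare approximation of a collusion-proof mechanism is exactly $d+1$. A single price schedule attains it.*

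**Learning to Bid.** Section 6 returns to repeated auctions of identical units with few bid-quantity pairs. If marginal values are strictly decreasing and all bidders learn over universally feasible bids with sublinear regret, the allocation of Theorem 1.1 occurs in all but a vanishing fraction of rounds.

### 1.2 Key Technical Challenges

Types are multidimensional, and the usual quasilinear payment identities are unavailable. With indivisible units, the familiar route from merging and splitting to proportionality also fails, because merging changes the number of units won even in the uniform price auction.

We instead place one bidder against a crowd of nearly identical rivals. Some crowd member loses in both of any two given profiles, so it can serve as a partner in a deviation from one to the other. This shows that each additional unit costs the bidder at least the crowd's value. We transfer that fact to arbitrary profiles as a single inequality, (1) below, and then show that the inequality determines the allocation.

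With several goods, the mechanism need not use prices, and the set of bundles it can sell need not be convex. We first show that budget-only bidders with homogeneous valuations receive proportional shares of this set. The possibility of resale then forces its frontier to be flat, which produces the prices.

### 1.3 Related Work

**Value Maximizers and RoI Constraints.** Average-value bidding and its optimality for an individual bidder are due to Golrezaei and Sahoo (2024, Theorem 4.1 and Lemma 9). They list budgets and non-identical items as open directions. Wilkens et al. (2016) characterize truthful single-parameter mechanisms and explain the generalized second price auction through value maximization. We follow them in treating price as a secondary concern and in setting ties aside. Fadaei and Bichler (2017) and Lu et al. (2023) study truthful revenue approximation. Liu et al. (2026) obtain half of the first-best revenue by market clearing when linear values are public and only the constraints are private. These results concern individual deviations. We know of no earlier characterization of collusion-proof mechanisms for value maximizers with private multi-unit valuations.

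**Collusion and False Names.** For quasilinear agents, Schummer (2000) shows that bribe-proof rules are constant on rich domains, and Goldberg and Hartline (2005) show that collusion-resistant single-parameter mechanisms are essentially posted prices. Lemma 6 adapts Schummer's idea that one agent's report cannot move another's payoff. Compensation in kind is studied for single-peaked preferences by Massó and Neme (2007) and Wakayama (2006). False-name bidding is studied by Yokoo et al. (2004). Pan et al. (2024) use it, together with symmetry and a crowd of equal bidders, to characterize the second price auction.

**Proportional Division.** Immunity to merging and splitting characterizes proportional rules when each agent holds a scalar claim (O'Neill, 1982; Ju et al., 2007; Chen et al., 2019). Lemma 7 uses that argument. When bidders have only budgets, the uniform price allocation of indivisible units is Jefferson's apportionment method, which Balinski and Young (1982) characterize among population-monotone methods by its treatment of coalitions. The special role of linear technologies for efficient, strategy-proof allocation appears in Maniquet and Sprumont (1999) and Leroux (2004). There the technology is given, whereas here it is derived from the mechanism.

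## 2 Model

### 2.1 Bidders and Mechanisms

Bidders have names from an infinite set. A *profile* $\theta$ consists of a finite nonempty set $N$ of names and a type for each. The type of bidder $i$ specifies its value $V_i(x)$ for a bundle $x$ and the largest amount $W_i(x)$ that it may pay for $x$. An RoI constraint requires value to be at least $1+\gamma_i$ times payment. Rescaling $V_i$, we take $\gamma_i=0$.

A *mechanism* maps each profile to bundles $x_i$ and payments $0\le t_i\le W_i(x_i)$. It may treat different names differently.

**Identical Units.** There are $K$ indivisible units. Bidder $i$ has marginal values $v_{i,1}\ge\dots\ge v_{i,K}>0$, and
$$W_i(k)=V_i(k)=\sum_{\ell\le k}v_{i,\ell},\qquad w_i(k)=V_i(k)/k .$$
A profile is *tie-free* if the averages $w_i(k)$, for $i\in N$ and $k\in[K]$, are all distinct. Mechanisms need only be defined on tie-free profiles.

The *uniform price auction* treats the averages as bids and accepts the $K$ largest. We write $x^*$ for its allocation. It charges $p^*$ per unit, where $p^*$ is the last accepted bid.

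**Divisible Goods.** Bundles lie in $\mathbb R_{\ge0}^d$, and $|x|=\sum_jx_j$. Valuations are continuous, concave and strictly increasing in each coordinate, with $V(0)=0$. The domain consists of all types of the following two kinds.

- *Budget-only:* $W\equiv B$ for some $B\in(0,\infty)$.
- *RoI-constrained:* $W=\min(V,B)$ for some $B\in(0,\infty]$. For every $x\ne0$, the ratio $V(\lambda x)/\lambda$ is strictly decreasing in $\lambda>0$ and tends to $0$ as $\lambda\to\infty$.

The strict decrease plays the role of tie-freeness. We impose no supply constraint until Section 5.

### 2.2 Collusion-Proof Mechanisms

**Definition 1 (Collusion-Proofness).** Let $(x,t)$ be the outcome at a profile. A *ring* $C\subseteq N$ replaces its reports by any finite set of reports, under names not in $N\setminus C$. Suppose these reports obtain a total bundle $X$ for a total bill $P$. The ring *succeeds* if there are shares $(y_i,\tau_i)_{i\in C}$, with $\sum_i y_i\le X$ and $\sum_i\tau_i=P$, such that:

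1. $\tau_i\le W_i(y_i)$ and $V_i(y_i)\ge V_i(x_i)$ for every member;
2. $\tau_i\le t_i$ for every member with $V_i(y_i)=V_i(x_i)$;
3. $V_i(y_i)>V_i(x_i)$ for some member.

A mechanism is *$c$-collusion-proof* if no ring with $|C|\le c$ succeeds at any profile. It is *collusion-proof* if this holds for every $c$.

The size of a ring counts its members, regardless of how many names they use. Rings of size one give a principle that we use throughout.

**Imitation.** If some set of reports, filed against the rivals of $i$, obtains $y$ for a bill of at most $W_i(y)$, then $V_i(x_i)\ge V_i(y)$.

## 3 Characterizing Collusion-Proof Auctions for Identical Units

**Theorem 3.1 (Uniqueness of the Uniform Price Auction).** *Consider identical units and tie-free profiles.*

*(a) The uniform price auction is collusion-proof. This remains true if rings may file arbitrary bid vectors, with any resulting ties broken arbitrarily.*

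*(b) If a 2-collusion-proof mechanism always sells all $K$ units, then its allocation is $x^*$ at every profile. Moreover, whenever $|N|\ge2$ and $x_i\ge1$,*
$$\max_{r\ne i}w_r(x_r+1)\ \le\ \frac{t_i}{x_i}\ \le\ \Big(1+\frac1{x_i}\Big)p^* .$$

Rings of size one would not suffice for $K\ge2$. Selling all units to the bidder with the largest $V_i(K)$, at that price, is 1-collusion-proof.

Condition 2 of Definition 1 is also needed, as the next example shows.

**Example 1.** Let $K=2$, and let three bidders have marginal values $(1.9,0.01)$, $(1,0.01)$ and $(0.9,0.01)$. Then $x^*=(1,1,0)$. Bidders 1 and 3 can win both units with the single report $(1.2,1.1)$, for a bill of at most $2.3<1.9+0.9$. If bidder 1 were willing to pay more for no gain, this ring would succeed under every RoI-feasible payment rule. By Theorem 3.1(b), no mechanism that sells both units would then be collusion-proof.

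### 3.1 Proof of Theorem 3.1: Uniqueness of the Uniform Price Auction

**Part (a).** A successful ring must win more units in total than before. Some previously accepted bid of an outsider is therefore rejected, so the new price is at least $p^*$. The bill is at least $p^*\sum_{i\in C}y_i$.

A member with $y_i=x_i^*$ contributes at most $p^*y_i$. A member with $y_i>x_i^*$ contributes at most $y_iw_i(y_i)<p^*y_i$, and there is at least one such member. The contributions do not cover the bill.

**Part (b).** Fix a mechanism as in the statement. We use four lemmas, proved in Appendix A. The first is non-bossiness in the sense of Satterthwaite and Sonnenschein (1981), applied to the allocation.

**Lemma 1.** *If two profiles differ only in the valuation of $i$ and give $i$ the same number of units, then they have the same allocation.*

For $k\in[K]$, put $\bar k=K+1-k$. With two bidders, one wins fewer than $k$ units exactly when the other wins at least $\bar k$. For $a,b\ge0$, write $a\prec_k b$ if some two-bidder profile $(i,j)$ satisfies
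$$V_i(1)>a,\qquad V_j(K)<b,\qquad x_i<k .$$
Informally, a sum $a$ can fail to buy $k$ units against a rival holding $b$.

**Lemma 2 (Asymmetry).** *The relations $a\prec_kb$ and $b\prec_{\bar k}a$ never both hold.*

**Lemma 3 (Aggregation).** *Suppose $x_i<K$ at some profile. Then $a\prec_{x_i+1}b$ whenever $0\le a<V_i(x_i+1)$ and $b>\sum_{r\ne i}t_r$.*

**Lemma 4 (Linearity).** *If $0\le a/k<b/\bar k$, then $a\prec_kb$.*

**An Inequality for Every Profile.** Whenever $x_i<K$,
$$(K-x_i)\,w_i(x_i+1)\ \le\ \sum_{r\ne i}t_r\ \le\ \sum_{r\ne i}V_r(x_r).\tag{1}$$
The second inequality is RoI feasibility. Suppose the first fails, and let $k=x_i+1$, so that $\bar k=K-x_i$. We can choose $a<V_i(k)$ and $b>\sum_{r\ne i}t_r$ with $b/\bar k<a/k$. Lemma 3 gives $a\prec_kb$, and Lemma 4 gives $b\prec_{\bar k}a$. This contradicts Lemma 2.

**Capping the Valuations.** The theorem is immediate for one bidder, so fix a profile with $|N|\ge2$. Choose $q$ strictly between the $K$th and $(K+1)$st largest averages. Choose $\delta>0$ so that no average lies in $[q-\delta,q+\delta]$.

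Pick valuations $G_i$ whose averages are all distinct and lie in $(q,q+\delta/K)$, and set $\widehat V_i=\min(V_i,G_i)$. This is again concave and strictly increasing. It equals $G_i$ at quantities up to $x_i^*$ and equals $V_i$ above $x_i^*$. Every profile that mixes capped and original valuations is tie-free.

We claim that the allocation $x$ at the fully capped profile is $x^*$. Otherwise there are bidders $i,j$ with $x_i<x_i^*$ and $x_j>x_j^*$. Then (1) gives
$$q(K-x_i)<\sum_{r\ne i}\widehat V_r(x_r)<\Big(q+\frac\delta K\Big)(K-x_i-x_j)+(q-\delta)x_j\le q(K-x_i),$$
a contradiction.

**Removing the Caps.** We restore the original valuations one at a time, as in the standard monotonicity argument (Maskin, 1999). Suppose the current allocation is $x^*$, and replace $\widehat V_i$ by $V_i$. By imitation, $i$ now wins some $y\ge x_i^*$. If $y>x_i^*$, its bill is at most $V_i(y)=\widehat V_i(y)$, so the capped bidder could have imitated it. Hence $y=x_i^*$, and Lemma 1 shows that the allocation is still $x^*$.

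**Payments.** Let $\mu=\max_{r\ne i}w_r(x_r+1)$, and suppose $t_i<x_i\mu$. Replace $V_i$ by a valuation $V'$ with $t_i<V'(1)\le V'(K)<x_i\mu$, keeping the profile tie-free. By imitation, this bidder wins at least $x_i$ units. However, its rivals have $K-x_i+1$ averages of at least $\mu$, and its own $x_i$th average is below $\mu$. This contradicts the allocation just established.

For the upper bound, if $x_i<K$ then $t_i\le V_i(x_i+1)<(x_i+1)p^*$. If $x_i=K$, then $t_i\le V_i(K)=Kp^*$. ∎

## 4 Characterizing Collusion-Proof Auctions for Non-Identical Goods

We now turn to divisible goods. An infinite price means that a good is not offered, and we set $\infty\cdot0=0$.

**Definition 2 (Price Schedule).** A *price schedule* is a map $p:(0,\infty)\to(0,\infty]^d$, not identically infinite, such that each $p_j(E)$ and each $E/p_j(E)$ is nondecreasing in $E$.

Each coordinate of a schedule is either always infinite, or finite and continuous. A *demand* of bidder $i$ at level $E$ is a maximizer of $V_i$ over the compact set $\{x:p(E)\cdot x\le W_i(x)\}$. Let $U_i(E)$ and $s_i(E)$ be the values of $V_i$ and $W_i$ at a demand. Neither depends on which demand is chosen.

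**Lemma 5.** *(a) If $V_i(y)\ge U_i(E)$, then $p(E)\cdot y\ge W_i(y)\ge s_i(E)$. The first inequality is strict if $V_i(y)>U_i(E)$. In particular, every demand costs exactly $s_i(E)$.*

*(b) The functions $U_i$ and $s_i$ are continuous and nonincreasing.*

The equation $\sum_is_i(E)=E$ therefore has at most one positive solution, which we call the *clearing level*. If there is none, then $\sum_is_i(E)<E$ for all $E>0$, and monotonicity forces every $s_i$ to vanish identically. In that case the clearing level is defined to be $0$.

The *uniform price auction with schedule $p$* gives each bidder a demand at the clearing level $E$ and charges $p(E)\cdot x_i$. It sells nothing if $E=0$. For one good, $p(E)=E/K$ sells a fixed supply $K$, and $p(E)=\max(E/K,r)$ adds a reserve price $r$.

**Theorem 4.1 (All Collusion-Proof Allocation Rules).** *Consider the divisible goods domain of Section 2.1.*

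*(a) For every price schedule, the uniform price auction is collusion-proof.*

*(b) Suppose a 3-collusion-proof mechanism sells a nonzero bundle at some profile. Then there is a price schedule under which, at every profile, each bidder receives a demand at the clearing level, and receives nothing if that level is $0$.*

Part (b) concerns the allocation. Payments may be lower than $p(E)\cdot x_i$, but by Lemma 5 they cannot be higher.

**Example 2.** Rings of size two would not suffice. Let $d=1$, and give each of $n$ bidders $2^{1-n}$ for free (compare Pan et al., 2024, Example 1). A ring of size $c\le2$ that files $k$ reports obtains $k2^{1-n+c-k}\le c2^{1-n}$. This mechanism is 2-collusion-proof, yet its allocation ignores budgets.

### 4.1 Proof of Theorem 4.1: All Collusion-Proof Allocation Rules

**Part (a).** Suppose a ring $C$ succeeds and moves the clearing level from $E$ to $E'$. It obtains a nonzero bundle $X$, so $E'>0$.

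If $E'\ge E$, then each member has $V_i(y_i)\ge U_i(E')$, strictly for at least one. Lemma 5 gives $\sum_{i\in C}W_i(y_i)<p(E')\cdot X$, so the ring cannot pay its bill.

If $E'<E$, let $E_C=\sum_{i\in C}s_i(E)\le E$. The outsiders spend at least as much as before, so
$$p(E')\cdot X\le E'-(E-E_C)\le \frac{E'}{E}E_C .$$
Since $p(E)\le(E/E')\,p(E')$, we get $p(E)\cdot X\le E_C$. But Lemma 5 gives $\sum_{i\in C}p(E)\cdot y_i>E_C$, contradicting $\sum_i y_i\le X$.

**Part (b): Constructing the Prices.** Fix a mechanism as in the statement. Let $O(E)$ be the set of total bundles that it sells at profiles with total payment at most $E$.

Call a valuation $u$ *regular* if it is concave and homogeneous of degree one, and for some $L$,
$$|z|/L\le u(x+z)-u(x)\le L|z|\qquad\text{for all }x,z\ge0 .$$
Linear valuations with positive coefficients are regular. A *basic* bidder is a budget-only bidder with a regular valuation. A *basic profile* contains only basic bidders.

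A lone basic bidder with budget $E$ can imitate any profile whose total payment is at most $E$. It therefore obtains the value
$$H_E(u)=\max_{X\in O(E)}u(X).$$
In particular, $O(E)$ is bounded. Define
$$S_j(E)=\sup_{X\in O(E)}X_j,\qquad p_j(E)=E/S_j(E)\in(0,\infty].$$
The next four lemmas are proved in Appendix A.

**Lemma 6.** *In a basic profile, replacing one bidder's valuation by another regular valuation leaves every other bidder's value unchanged.*

**Lemma 7.** *In a basic profile with total budget $E$, bidder $i$ obtains the value $(B_i/E)H_E(V_i)$.*

**Lemma 8.** *Every $X\in O(E)$ satisfies $p(E)\cdot X\le E$, and every bundle $X$ with $p(E)\cdot X=E$ belongs to $O(E)$. In a basic profile with total budget $E$, the bundle $x_i$ maximizes $V_i$ over $\{y:p(E)\cdot y\le B_i\}$.*

**Lemma 9.** *The map $p$ is a price schedule.*

**Part (b): Extending to All Types.** First suppose the clearing level is $0$, so every $U_i$ vanishes identically. If something is sold, let $X$ be the total bundle and $E'=\sum_iW_i(x_i)>0$. Then $X\in O(E')$, while Lemma 5 gives $p(E')\cdot X>E'$. This contradicts Lemma 8.

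For a positive clearing level $E$, we use induction on the number of non-basic bidders. Lemma 8 is the base case. Abbreviate $p=p(E)$, $U_r=U_r(E)$ and $s_r=s_r(E)$, and let $i$ be any non-basic bidder.

*Step 1: $V_i(x_i)\le U_i$.* Otherwise $b=W_i(x_i)$ is positive and satisfies $s_i\le b<p\cdot x_i$. Choose a finite positive vector $\pi\le p$ with $\pi\cdot x_i>b$. Replace $i$ by a basic bidder with budget $b$ and valuation $x\mapsto\pi\cdot x$. Since $b\ge s_i$, the new clearing level $E'$ is at least $E$. By induction, the replacement receives a bundle $x'$ with
$$\pi\cdot x'\le p(E')\cdot x'=b<\pi\cdot x_i .$$
It would gain by imitating $i$, a contradiction.

It follows that every bidder $r$, basic or not, pays at most $s_r$. The total bundle thus lies in $O(E)$, and
$$\sum_rp\cdot x_r\le E=\sum_rs_r.\tag{2}$$

*Step 2: $V_i(x_i)=U_i$.* Let $y$ be a demand of $i$. If $y=0$, let $\theta'$ be the profile with $i$ removed. Otherwise obtain $\theta'$ by replacing $i$ with a basic bidder who has budget $s_i$ and valuation
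$$u(x)=\pi\cdot x+\min_{j:\,y_j>0}x_j/y_j ,$$
where $\pi_j=p_j$ if $p_j$ is finite and $\pi_j=1$ otherwise. The unique demand of this bidder at level $E$ is $y$.

In both cases $\theta'$ has clearing level $E$. By induction, every bidder in $\theta'$ receives a demand. Hence $i$ can obtain $y$ for at most $s_i=W_i(y)$. Imitation and Step 1 give $V_i(x_i)=U_i$.

*Step 3: $V_r(x_r)\ge U_r$ for every basic $r$.* Otherwise the ring $\{i,r\}$ deviates to $\theta'$. Bidder $r$ gains strictly and $i$ keeps its value. Bidder $r$ then hands a sufficiently small part of its bundle to $i$, and both gain strictly. Each can still pay its own bill, because $W_r$ is constant. This is a contradiction.

Every bidder now has $V_r(x_r)\ge U_r$. By Lemma 5, $p\cdot x_r\ge W_r(x_r)\ge s_r$, and by (2) equality holds throughout. Each $x_r$ is therefore affordable, and hence a demand. ∎

## 5 Price of Collusion-Proofness

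Suppose that one unit of each divisible good is available. The *liquid welfare* of an allocation is $\sum_iW_i(x_i)$. Its maximum over feasible allocations, denoted OPT, is also the first-best revenue. The *approximation ratio* of a mechanism is the supremum, over profiles, of OPT divided by the liquid welfare attained.

**Theorem 5.1 (Optimal Welfare).** *On the divisible goods domain, every 3-collusion-proof mechanism that respects the supplies has approximation ratio at least $d+1$. Equality holds if and only if it allocates as the uniform price auction with $p(E)=(E,\dots,E)$. That auction also collects revenue at least $\mathrm{OPT}/(d+1)$.*

For $d=1$, this singles out the ordinary uniform price auction without assuming that the supply is sold. For $d\ge2$, no such mechanism always sells the whole supply, since by Lemma 8 it sometimes sells only one good. The upper bound below follows the usual factor-two argument for value maximizers (Aggarwal et al., 2019). The lower bound relies on Theorem 4.1.

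### 5.1 Proof of Theorem 5.1: Optimal Welfare

In a uniform price auction, both revenue and liquid welfare equal the clearing level.

**Upper Bound.** Let $p(E)=(E,\dots,E)$. Every bidder has a nonzero demand at sufficiently low prices, so the clearing level $E$ is positive. The total bundle satisfies $|X|=1$ and is therefore feasible. Lemma 5 implies $W_i(y)\le s_i(E)+p(E)\cdot y$ for every $y$. Summing over any feasible allocation gives $\mathrm{OPT}\le E+dE$.

**Lower Bound.** A mechanism that sells nothing has infinite ratio. Otherwise, let $p$ be the schedule constructed in Section 4.1. Feasibility gives $S_j(E)\le1$, that is, $p_j(E)\ge E$.

Fix $E>0$, a finite positive vector $\pi\le p(E)$, and $\delta\in(0,1)$. Define
$$g_\delta(z)=(1-e^{-\delta z})/\delta.\tag{3}$$
This function is bounded and strictly concave. It satisfies $g_\delta(z)<z$ for $z>0$, and $g_\delta(z)\to z$ as $\delta\to0$. Take $d+1$ RoI-constrained bidders without budgets, with valuations
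$$V_0(x)=E\big(1-e^{-|x|/\delta}\big),\qquad V_j(x)=g_\delta\big((1-\delta)\pi_jx_j+\delta\,\pi\cdot x\big)\quad(j\in[d]).$$
At level $E$, bidders $1,\dots,d$ demand nothing and bidder $0$ spends less than $E$. The clearing level is thus below $E$.

Now give bidder $0$ an amount $\sqrt\delta$ of each good, and give bidder $j$ the rest of good $j$. The liquid welfare of this allocation tends to $E+|\pi|$ as $\delta\to0$. Letting $\pi$ increase to $p(E)$, the ratio is at least $1+|p(E)|/E\ge d+1$. A ratio of exactly $d+1$ requires $p_j(E)=E$ for all $j$ and $E$. ∎

## 6 Reaching the Allocation by Learning

In practice, bidders submit a few bid-quantity pairs in each of many auctions. Golrezaei and Sahoo (2024, Theorem 3.1) show that a bid is *universally feasible*, meaning RoI-feasible against all competing bids, exactly when each step is at most the average value of its cumulative quantity. In particular, the $k$th highest unit bid of bidder $i$ is then at most $w_i(k)$.

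**Proposition 6.1.** *Fix a tie-free profile for identical units with strictly decreasing marginal values. Suppose all bidders submit universally feasible bids in each of $T$ uniform price auctions. Let $R_i\ge0$ bound the regret of bidder $i$ against the best fixed universally feasible bid with one bid-quantity pair. Then the allocation differs from $x^*$ in at most $c\sum_iR_i$ rounds, where $c$ depends only on the valuations.*

*Proof.* If $x_i^*\ge1$, the rivals of $i$ submit at most $K-x_i^*$ unit bids of $p^*$ or more. The single pair $(w_i(x_i^*),x_i^*)$ would therefore win $x_i^*$ units in every round. Hence $\sum_tV_i(x_i^t)\ge TV_i(x_i^*)-R_i$, which also holds if $x_i^*=0$.

Choose $\lambda_i>0$ so that $x_i^*$ is the unique maximizer of $V_i(x)/\lambda_i-x$. There is then a $\kappa>0$ such that, for all $i$ and $x$,
$$\big(V_i(x)-V_i(x_i^*)\big)/\lambda_i\le x-x_i^*-\kappa\,\mathbf 1[x\ne x_i^*].$$
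Sum over bidders and rounds, and use $\sum_ix_i^t\le K=\sum_ix_i^*$. The number of rounds with $x^t\ne x^*$ is at most $\sum_iR_i/(\kappa\lambda_i)$. ∎

## 7 Conclusion and Open Problems

In the two models studied here, resistance to bidding rings leads to uniform price allocations for value maximizers. For identical units that must all be sold, it determines the allocation completely. For divisible goods, it leaves the seller the choice of a price schedule and costs a factor of exactly $d+1$ in liquid welfare.

Three questions remain. First, Theorem 4.1(b) uses budget-only bidders, and we do not know whether it holds when every bidder has only an RoI constraint. Second, it would be useful to classify mechanisms for indivisible units that may withhold supply. Third, randomized mechanisms, and rings with incomplete information about outsiders, may allow better welfare with several goods.

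## A Omitted Proofs

In A.1–A.4, a *fresh bidder in $(a,b)$* has an unused name and a valuation with $a<V(1)\le V(K)<b$. Its averages differ from one another and from those of all bidders already chosen. Such a bidder exists whenever $0\le a<b$: take a generic first marginal value in $(a,b)$, followed by sufficiently small generic marginal values. This keeps every profile below tie-free.

### A.1 Proof of Lemma 1

Call the profiles $\theta$ and $\theta'$, ordered so that $i$ pays no more at $\theta'$ than at $\theta$. Both sell $K$ units. If their allocations differ, some $r\ne i$ wins more at $\theta'$. At $\theta$, the ring $\{i,r\}$ files its reports from $\theta'$, and each member keeps its own units and bill. This ring succeeds. ∎

### A.2 Proof of Lemma 2

Let $(i,j)$ witness $a\prec_kb$, and let $(j',i')$ witness $b\prec_{\bar k}a$. Then
$$V_{i'}(K)<a<V_i(1),\qquad V_j(K)<b<V_{j'}(1).$$
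Choose fresh bidders $i''$ in $(V_{i'}(K),V_i(1))$ and $j''$ in $(V_j(K),V_{j'}(1))$.

Against $j$, bidder $i''$ wins fewer than $k$ units, since otherwise $i$ would imitate it. So $j$ wins at least $\bar k$ units against $i''$. Bidder $j''$ can afford to imitate $j$, so it too wins at least $\bar k$ units against $i''$.

The same argument, applied to the second witness, shows that $i''$ wins at least $k$ units against $j''$. The profile $(i'',j'')$ then allocates at least $k+\bar k=K+1$ units, which is impossible. ∎

### A.3 Proof of Lemma 3

Choose a fresh bidder $j$ in $(\sum_{r\ne i}t_r,\,b)$. Facing $i$ alone, it can file the reports of all the original rivals of $i$ and pay their bills. It therefore wins at least $K-x_i$ units, and $i$ wins at most $x_i$ units against $j$.

Choose a fresh bidder $i'$ in $(a,V_i(x_i+1))$. If $i'$ won more than $x_i$ units against $j$, then $i$ could afford to imitate it. Hence $(i',j)$ witnesses $a\prec_{x_i+1}b$. ∎

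### A.4 Proof of Lemma 4

Choose $\alpha,\alpha'$ with $a/k<\alpha<\alpha'<b/\bar k$. Let the *crowd* $Z$ consist of $2K+1$ fresh bidders in $(\alpha,\alpha')$. It has two useful properties. It pays less than $\alpha'$ per unit that it wins. Also, for any two profiles containing $Z$, some crowd member wins nothing in either.

**The Case $k=1$.** At the profile $Z$, some member wins nothing, and the others pay less than $K\alpha'<b$ in total. Lemma 3 gives $a\prec_1b$. This proves the lemma for $k=1$ and all admissible $a,b$.

**The Cost of Units.** For general $k$, call $e$ an *entrant* if the profile $Z+e$ is tie-free. For $\ell\in[K]$, let $c_\ell$ be the infimum of the bills of entrants who win at least $\ell$ units. Set $c_0=0$.

Each $c_\ell$ is finite. Indeed, take $A>K^2\alpha'$ and an entrant with $V_e(1)>A$. Suppose it wins $x<K$ units. Lemma 3 gives $A\prec_{x+1}K\alpha'$, and the same witness shows $A\prec_KK\alpha'$. The case $k=1$ gives $K\alpha'\prec_1A$, contradicting Lemma 2. So this entrant wins all the units.

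Also, $c_\ell\ge\alpha$ for every $\ell\ge1$. Otherwise some entrant $e'$ wins at least one unit for a bill below $\alpha$. Choose $z\in Z$ who wins nothing at either $Z$ or $Z+e'$. At $Z$, bidder $z$ gains by filing the report of $e'$ alongside its own.

**Claim.** *For each $\ell\in[K]$, every fresh entrant in $(c_\ell-\alpha/2,\,c_\ell)$ wins exactly $\ell-1$ units, and $c_\ell\ge c_{\ell-1}+\alpha$.*

Let $e$ be such an entrant, winning $x$ units for a bill $t$. Since $t<c_\ell$, we have $x\le\ell-1$. For $\eta\in(0,\alpha/2)$, take an entrant $e'$ who wins at least $\ell$ units for a bill $t'<c_\ell+\eta$. Choose $z\in Z$ who wins nothing at either $Z+e$ or $Z+e'$. At $Z+e$, the ring $\{e,z\}$ can file the reports of $e'$ and $z$. It then obtains at least $\ell$ units for the bill $t'$.

If $x\le\ell-2$, the ring gives $x+1$ units to $e$ and one unit to $z$. Both gain, and together they can pay more than $(c_\ell-\alpha/2)+\alpha>t'$. The ring would succeed, so $x=\ell-1$. In particular, $t\ge c_{\ell-1}$.

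The ring can also leave $e$ with $\ell-1$ units and give one unit to $z$. If $t'\le t+\alpha$, it succeeds by charging $e$ at most $t$ and $z$ at most $\alpha$. Therefore
$$c_\ell+\eta>t'>t+\alpha\ge c_{\ell-1}+\alpha .$$
Letting $\eta\to0$ proves the claim.

**Conclusion.** The claim gives $c_k\ge k\alpha>a$. A fresh entrant in $(\max\{a,c_k-\alpha/2\},\,c_k)$ wins exactly $k-1$ units. The crowd wins the other $\bar k$ units and pays less than $\bar k\alpha'<b$. Lemma 3 gives $a\prec_kb$. ∎

### A.5 Proof of Lemma 5

(a) The limit $W_i$ is a nondecreasing function of $V_i$, so $W_i(y)\ge s_i(E)$. If $V_i(y)>U_i(E)$, then $y$ is unaffordable, which is the strict inequality. If $V_i(y)=U_i(E)$ and $p(E)\cdot y<W_i(y)$, then adding a little of a finitely priced good gives an affordable bundle of greater value. This is impossible.

(b) The affordable set shrinks as $E$ grows, so $U_i$ is nonincreasing. These sets are locally uniformly bounded, and limits of affordable bundles are affordable. Hence $U_i$ is upper semicontinuous.

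Lower semicontinuity is immediate where $U_i(E)=0$. Otherwise, let $x\ne0$ be a demand and let $\lambda\in(0,1)$. For both kinds of bidder, $p(E)\cdot\lambda x<W_i(\lambda x)$. For RoI-constrained bidders, this uses $V_i(\lambda x)>\lambda V_i(x)$. Thus $\lambda x$ is affordable at all nearby levels, and we let $\lambda\to1$.

Finally, $s_i$ equals either $B_i$ or $\min(U_i,B_i)$. ∎

### A.6 Proof of Lemma 6

Let bidder $i$ change its valuation from $u$ to $u'$, and fix $r\ne i$. Take a regularity constant $L$ that is valid for $u$, $u'$ and $V_r$. For $h=0,\dots,M$, define the regular valuation $u^h=u+(h/M)(u'-u)$. Let $x^h$ and $z^h$ be the bundles of $i$ and $r$ when $i$ has valuation $u^h$. By imitation,
$$\ell_h=u^h(x^h)-u^h(x^{h+1})\ge0,\qquad \ell_h'=u^{h+1}(x^{h+1})-u^{h+1}(x^h)\ge0 .$$
With $\Delta=u'-u$, the following sum telescopes:
$$\sum_{h<M}(\ell_h+\ell_h')=\frac{\Delta(x^M)-\Delta(x^0)}{M}.$$
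The endpoint bundles do not depend on $M$, so this tends to $0$.

Let $G_h=V_r(z^{h+1})-V_r(z^h)$, and suppose $G_h>L^2\ell_h$. Choose $\sigma$ with $L\ell_h<\sigma<G_h/L$, and note that $G_h/L\le|z^{h+1}|$. At step $h$, let $i$ report $u^{h+1}$, and let $r$ give $i$ a part of its new bundle of size $\sigma$. Bidder $i$ gains at least $\sigma/L-\ell_h>0$, and bidder $r$ gains at least $G_h-L\sigma>0$. Both bills are within budget, so the ring succeeds.

Hence $G_h\le L^2\ell_h$ for all $h$. Summing and letting $M\to\infty$ shows that the value of $r$ does not increase. Exchanging $u$ and $u'$ gives equality. ∎

### A.7 Proof of Lemma 7

By Lemma 6, we may assume that every bidder has the valuation $u=V_i$.

Let $|C|\le3$. We claim that $\sum_{r\in C}u(x_r)$ equals the supremum of $u(X)$ over total bundles $X$ obtainable against the outsiders for at most $\sum_{r\in C}B_r$. The sum is no larger, because a concave homogeneous function is superadditive. It is no smaller, because otherwise the ring could divide some $X$ into fractions that benefit every member, and split the bill in proportion to budgets.

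The total value of $C$ therefore depends only on its total budget and on the outsiders. Now merge two bidders into one with their combined budget. Applying the claim to the pair shows that the merged bidder obtains the sum of their values. Applying it to the pair together with any third bidder shows that the third bidder's value is unchanged.

By repeated merging, the values sum to $H_E(u)$, and each bidder obtains the same value as against a single rival holding the remaining budget. In a two-bidder profile, a bidder's value does not depend on its own name. Since the two values have a fixed sum, it does not depend on the rival's name either.

The value is thus a function $f(B)\ge0$ of the bidder's budget alone, with $f(E)=H_E(u)$. Merging gives $f(a+b)=f(a)+f(b)$ for $a,b>0$ with $a+b\le E$. A nonnegative additive function on $(0,E]$ is linear. ∎

### A.8 Proof of Lemma 8

Fix $E$ and omit it from $p$ and $S$. For positive vectors $\pi$, let $h(\pi)=\max_{X\in O(E)}\pi\cdot X$. This function is finite and convex, so it is continuous and differentiable almost everywhere.

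Consider a basic profile with total budget $E$. A linear bidder in the place of $i$ could imitate $i$, so Lemma 7 gives
$$\pi\cdot x_i\le(B_i/E)\,h(\pi)\qquad\text{for every positive }\pi.\tag{4}$$
If $i$ itself has the linear valuation $\pi$, equality holds at that $\pi$. If $h$ is also differentiable there, it follows that
$$x_i=(B_i/E)\,\nabla h(\pi).\tag{5}$$

Fix goods $j\ne k$. Suppose that $\nabla h(\pi)$ and $\nabla h(\pi')$ exist and are both positive in coordinates $j$ and $k$. Take two bidders with valuations $\pi$ and $\pi'$ and budgets $E/2$. By (5), each holds both goods. Unless $\pi_j/\pi_k=\pi_j'/\pi_k'$, a small exchange at an intermediate rate benefits both. All such $\pi$ therefore lie in one hyperplane.

Consequently, for almost every $\pi$, the gradient has at most one positive coordinate. It belongs to $O(E)$, by (5) for a lone bidder. Hence $h(\pi)=\pi\cdot\nabla h(\pi)\le\max_j\pi_jS_j$ almost everywhere. The reverse inequality follows from the definition of $S_j$. By continuity,
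$$h(\pi)=\max_j\pi_jS_j\qquad\text{for every positive }\pi.$$

In particular, $h(\pi)\le E$ whenever $\pi\le p$. Letting $\pi$ increase to $p$ gives $p\cdot X\le E$ for all $X\in O(E)$. By (4), it also gives $p\cdot x_i\le B_i$.

Now let $p\cdot X=E$. For each $j$ with $X_j>0$, take a basic bidder with budget $p_jX_j$ and a linear valuation $\pi$ for which $j$ uniquely maximizes $\pi_kS_k$. By (5), this bidder receives $X_j$ of good $j$ and nothing else. Thus $X\in O(E)$.

It follows that $H_E(u)=\max\{u(y):p\cdot y\le E\}$ for every regular $u$. Lemma 7 and homogeneity now show that $x_i$ maximizes $V_i$ over $\{y:p\cdot y\le B_i\}$. ∎

### A.9 Proof of Lemma 9

The sets $O(E)$ grow with $E$, so $E/p_j(E)=S_j(E)$ is nondecreasing. The mechanism sells something, so $p$ is not identically infinite. It remains to show that prices are nondecreasing.

Suppose $p_j(E_1)<p_j(E_0)$ for some $E_1>E_0$. For each good $k$, define
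$$q_k=\inf_{E_0<E\le E_1}p_k(E)\ \ge\ E_0/S_k(E_1)>0 .$$
Since $q_j<p_j(E_0)$, the number $\sigma=E_0/q_j-S_j(E_0)$ is positive. Choose $E\in(E_0,E_1]$ with $p_j(E)$ so close to $q_j$ that
$$S_j(E)>\frac E{q_j}-\frac\sigma3=\Big(S_j(E_0)+\frac\sigma3\Big)+\Big(\frac{E-E_0}{q_j}+\frac\sigma3\Big).\tag{6}$$

For $0<\delta<\min_kq_k$, consider two bidders. Bidder $r$ is basic, with budget $E_0$ and valuation $x_j+\delta|x|$. Bidder $i$ is RoI-constrained, with budget $E_1-E_0$ and valuation
$$V_i(x)=g_\delta\Big(q_jx_j+\delta\sum_{k\ne j}x_k\Big),$$
where $g_\delta$ is defined in (3). Note that $V_i(x)<q\cdot x$ for $x\ne0$.

Bidder $i$ receives nothing. Otherwise $b=W_i(x_i)$ lies in $(0,E_1-E_0]$, and
$$p(E_0+b)\cdot x_i\ge q\cdot x_i>b .$$
Choose a finite positive $\pi\le p(E_0+b)$ with $\pi\cdot x_i>b$. By Lemma 8, a basic bidder with budget $b$ and linear valuation $\pi$ obtains value at most $b$ against $r$. It would gain by imitating $i$.

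So $i$ pays nothing, and the bundle of $r$ lies in $O(E_0)$. Its value is at most $S_j(E_0)+\delta\sum_kS_k(E_0)$.

By Lemma 8, the ring $\{i,r\}$ can obtain $S_j(E)$ of good $j$ for at most $E$. Give $r$ the first amount on the right of (6), and give $i$ the second. For sufficiently small $\delta$, bidder $r$ gains strictly, and bidder $i$ obtains value greater than $E-E_0$. They can contribute $E_0$ and $E-E_0$ respectively, which covers the bill. The ring succeeds, a contradiction. ∎
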